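\documentclass[twocolumn]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\tr{^\top}
\def\Re{\mathbb R}
\def\one{\mathbf 1}

\title{\rule[.5ex]{\textwidth}{.5pt}
A Short Analysis of Potential Reduction for \\ Projective Monotone
Complementarity Problems \rule[.8ex]{\textwidth}{.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short, self-contained proof of Gordon's theorem on
  projective monotone linear complementarity problems. In dimension
  $n$ and rank $k$, each step of his algorithm costs $O(nk^2)$ flops,
  stays strictly feasible, and lowers the potential by at least
  $\frac15$, so $O(\sqrt n\ln(1/\epsilon))$ steps give relative
  accuracy $\epsilon$. We keep the algorithm and all of its constants.
  The descent argument is a streamlined form of the one due to Kojima,
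  Mizuno and Yoshise, with a single inequality controlling feasibility
  and both second-order terms. For the low-rank part, we replace the
  elimination argument by the observation that a certain residual both
  lies in a subspace and is orthogonal to it. This also repairs the
  original proof that the algorithm's $k\times k$ system is
  nonsingular.
\end{abstract}

\section{Projective problems}

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, the linear
complementarity problem (LCP) asks for $x,y\geq 0$ with $y=Mx+q$ whose
\emph{gap} $x\tr y$ is zero. A pair with $x,y>0$ and $y=Mx+q$ is
\emph{strictly feasible}. The problem is \emph{monotone} if
$a\tr Ma\geq 0$ for every $a\in\Re^n$; symmetry is not required.

The problem is \emph{projective} if $M=\Phi U+I-\Phi\Phi^\dag$, where
$\Phi\in\Re^{n\times k}$ has $k<n$ independent columns,
$U\in\Re^{k\times n}$, and $\Phi^\dag=(\Phi\tr\Phi)^{-1}\Phi\tr$. We
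will use this structure only in the form
\begin{equation}
\label{eq:lowrank}
M=I+\Phi V \qquad V=U-\Phi^\dag
\end{equation}

Kojima, Mizuno and Yoshise~\cite{kmy} gave a method for monotone LCPs
that lowers a potential by $\frac15$ per step, at $O(n^3)$ flops per
step. Gordon~\cite[Thm.~7.1]{gordon} obtained the same decrease at
$O(nk^2)$ flops per step for projective problems. We reprove his
result as Theorem~\ref{thm:main}. The work consists of two short
arguments, in Secs.~\ref{sec:descent} and~\ref{sec:small}, and neither
relies on a cited result.

\section{The potential}

Progress is measured by the potential of Tanabe~\cite{tanabe} and Todd
and Ye~\cite{todd-ye}, defined for $x,y>0$ by
\begin{equation}
\label{eq:pot}
p(x,y)=(n+\sqrt n)\ln x\tr y-\sum_{i=1}^n\ln x_iy_i
\end{equation}
(This is $p_\kappa$ of~\cite{gordon}, with $\kappa=\sqrt n$.) Our
calculations will be in terms of the normalized products
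\begin{equation}
\label{eq:z}
z_i=x_iy_i/\mu \qquad \mu=x\tr y/n
\end{equation}
which are positive and have average $1$. A standard observation,
proved in the appendix, converts a decrease in potential into a bound
on the gap:

\begin{lemma}
\label{lem:gap}
Let $x,y,x^0,y^0>0$, and let $C=-\sum_i\ln z_i^0$, where $z^0$
is~(\ref{eq:z}) evaluated at $(x^0,y^0)$. If
$p(x,y)\leq p(x^0,y^0)-T/5$, then
\begin{align*}
x\tr y&\leq e^{(C-T/5)/\sqrt n}\,(x^0)\tr y^0\\
&\leq e^{(p(x^0,y^0)-T/5)/\sqrt n}
\end{align*}
\end{lemma}

Thus, at $\frac15$ per step, either bound shrinks by a factor
$\epsilon$ in $\lceil 5\sqrt n\ln(1/\epsilon)\rceil$ steps. This is
the meaning of relative accuracy in~\cite{gordon}. Another
$\lceil 5C\rceil$ steps bring the gap itself to at most $\epsilon$
times its initial value.

\section{Gordon's algorithm}

Write $X=\text{diag}(x)$, $Y=\text{diag}(y)$, and
$\beta=\frac{n}{n+\sqrt n}$. The algorithm (Fig.~\ref{fig:alg}) aims
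to move every product $x_iy_i$ toward $\beta\mu$. From the desired
changes
\begin{equation}
\label{eq:g}
g_i=\beta\mu-x_iy_i
\end{equation}
it builds a $k\times k$ system $G\Delta w=h$, where
\begin{equation}
\label{eq:Gh}
\begin{aligned}
G&=\Phi\tr[(M-I)(X+Y)^{-1}Y-M]\Phi\\
h&=\Phi\tr(M-I)(X+Y)^{-1}g
\end{aligned}
\end{equation}
The solution $\Delta w$ determines a direction
\begin{equation}
\label{eq:dir}
\begin{aligned}
\Delta y&=(X+Y)^{-1}(g-Y\Phi\Delta w)\\
\Delta x&=\Delta y+\Phi\Delta w
\end{aligned}
\end{equation}
and the step length is
\begin{equation}
\label{eq:theta}
\theta=\frac37\left(\frac{\min_i x_iy_i}
{\sum_i g_i^2/(x_iy_i)}\right)^{1/2}
\end{equation}
The denominator is positive because $\sum_i g_i=(\beta-1)x\tr y\neq
0$.

\begin{figure}
\rule[1ex]{\columnwidth}{0.5pt}
Given $\Phi$, $U$, a strictly feasible pair $(x,y)$, and a tolerance,
repeat while $x\tr y$ exceeds the tolerance:
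\begin{enumerate}
  \setlength{\itemsep}{.5ex}
  \setlength{\parskip}{0pt}
\item Form $g$, $G$, $h$ from~(\ref{eq:g}--\ref{eq:Gh}).
\item Find $\Delta w$ with $G\Delta w=h$.
\item Form $\Delta y$, $\Delta x$, $\theta$
  from~(\ref{eq:dir}--\ref{eq:theta}).
\item Move to $(x+\theta\Delta x,\,y+\theta\Delta y)$.
\end{enumerate}
\rule[2ex]{\columnwidth}{0.5pt}
\vspace{-4ex}
\caption{Gordon's algorithm.}
\label{fig:alg}
\end{figure}

The statement in~\cite[Fig.~2]{gordon} carries two further vectors.
One is $r=Mx+q-y$, which vanishes at feasible points. The other is a
running total $w$, which never enters the updates of $x$ and $y$.
Leaving them out gives the same iterates.

\section{Proof of descent}
\label{sec:descent}

The decrease in potential depends on just two properties of the
direction, and $M$ appears in neither.

\begin{theorem}
\label{thm:descent}
Let $n\geq 2$ and $x,y>0$, and define $g$ and $\theta$
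by~(\ref{eq:g}) and~(\ref{eq:theta}). If
\begin{equation}
\label{eq:hyp}
Y\Delta x+X\Delta y=g \qquad \Delta x\tr\Delta y\geq 0
\end{equation}
then $x+\theta\Delta x$ and $y+\theta\Delta y$ are positive, and
\[
\textstyle p(x+\theta\Delta x,y+\theta\Delta y)\leq p(x,y)-\frac15
\]
\end{theorem}

\begin{proof}
Let $u_i=\theta\Delta x_i/x_i$ and $v_i=\theta\Delta y_i/y_i$ be the
relative changes. Put $c=1/\beta=1+1/\sqrt n<\frac74$ and
\[
m=\min_i z_i\leq 1 \qquad N=\sum_i\frac{(1-cz_i)^2}{z_i}
\]
Since $x_iy_i=\mu z_i$ and $g_i=\beta\mu(1-cz_i)$, we have
$\theta\beta=\frac37\sqrt{m/N}$, and~(\ref{eq:hyp}) says that
\begin{equation}
\label{eq:scaled}
\textstyle z_i(u_i+v_i)=\frac37\sqrt{m/N}\,(1-cz_i)
\end{equation}
and that $\gamma=\sum_i z_iu_iv_i$ is nonnegative.

Square~(\ref{eq:scaled}), divide by $mz_i$, and sum over $i$. Both
$z_i/m$ and $1/m$ are at least $1$, so
\begin{equation}
\label{eq:key}
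\begin{aligned}
\frac9{49}&=\sum_i\frac{z_i}{m}(u_i^2+v_i^2)+\frac{2\gamma}{m}\\
&\geq\|u\|^2+\|v\|^2+2\gamma
\end{aligned}
\end{equation}
In particular $|u_i|,|v_i|\leq\frac37$, and the new point is positive.

The step multiplies $x_iy_i$ by $(1+u_i)(1+v_i)$, so the potential
changes by
\begin{align*}
\Delta p={}&\textstyle
cn\ln\bigl(1+\frac1n[z\tr(u+v)+\gamma]\bigr)\\
&\textstyle{}-\sum_i\ln(1+u_i)-\sum_i\ln(1+v_i)
\end{align*}
For $t>-1$, the difference
\[
t-\ln(1+t)=t^2\int_0^1\frac{s\,ds}{1+st}
\]
is nonnegative, and for $t\geq-\frac37$ it is at most $\frac78t^2$. We
use the first fact on the first logarithm and the second on the rest:
\begin{align*}
\Delta p&\leq\textstyle\sum_i(cz_i-1)(u_i+v_i)\\
&\qquad\textstyle{}+c\gamma+\frac78(\|u\|^2+\|v\|^2)\\
&\leq\textstyle-\frac37\sqrt{mN}+\frac78\cdot\frac9{49}
\end{align*}
(The sum is evaluated by~(\ref{eq:scaled}). The other terms are
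bounded by~(\ref{eq:key}), since $c<\frac74$.)

Finally, expand the square of $1-cz_i=(1-z_i)-z_i/\sqrt n$ in the
definition of $N$. The $z_i$ have average $1$, so the cross terms sum
to zero and
\begin{equation}
\label{eq:N}
N=1+\sum_i\frac{(1-z_i)^2}{z_i}\geq 1+\frac{(1-m)^2}{m}
\end{equation}
Hence $mN\geq m+(1-m)^2\geq\frac34$, and
$\Delta p\leq(9-12\sqrt3)/56<-\frac15$.
\end{proof}

The underlying estimates are those of Kojima et al.~\cite{kmy}, and we
claim no new reason for descent. In particular,~(\ref{eq:N}) is their
$\frac{\sqrt3}{2}$ bound, which is Lemma~6.3 of~\cite{gordon}, and the
idea of absorbing $\gamma$ into the other quadratic terms also appears
in~\cite{gordon}. Other accounts of the method
include~\cite{wright,ye} and, compactly for linear
programs,~\cite[Sec.~3]{schork}.

The saving comes from the order of the argument. The usual route first
bounds the potential by a quadratic in a variable step length, valid
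in a box of variable size. It then estimates the coefficients, checks
that the step stays in the box, and fixes the parameters. We instead
square the equation for the step actually taken. The resulting
inequality~(\ref{eq:key}) gives positivity, the range needed for the
logarithms, and the whole second-order bound at once.

\section{The small system}
\label{sec:small}

It remains to show that the algorithm's direction exists and
satisfies~(\ref{eq:hyp}). Gordon proves that the full Newton system is
nonsingular, confines $x-y+q$ to a subspace, adjoins this constraint,
and performs block elimination; he then treats the invertibility of
$G$ separately. One could also apply the Sherman--Morrison--Woodbury
formula to the Newton system, as Ferris and Munson~\cite{ferris} did
for quadratic programs with low-rank structure. We need neither
reduction: we check the output directly, and the same check shows that
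$G$ is invertible.

\begin{lemma}
\label{lem:small}
If the LCP is monotone and projective and $x,y>0$, then $G$ is
invertible. For $\Delta w=G^{-1}h$, the direction~(\ref{eq:dir})
satisfies
\begin{equation}
\label{eq:newton}
Y\Delta x+X\Delta y=g \qquad \Delta y=M\Delta x
\end{equation}
\end{lemma}

\begin{proof}
Let $g\in\Re^n$ and $\Delta w\in\Re^k$ be arbitrary, and define $h$,
$\Delta x$, $\Delta y$ by~(\ref{eq:Gh}--\ref{eq:dir}). The first
equation of~(\ref{eq:newton}) is immediate from~(\ref{eq:dir}). Using
$\Delta x-\Delta y=\Phi\Delta w$ and~(\ref{eq:lowrank}), we can write
the residual $e=M\Delta x-\Delta y$ of the second in two ways:
\begin{align*}
e&=(M-I)\Delta y+M\Phi\Delta w\\
e&=\Phi(V\Delta x+\Delta w)
\end{align*}
Substituting~(\ref{eq:dir}) for $\Delta y$ in the upper line gives
$\Phi\tr e=h-G\Delta w$. The lower line puts $e$ in the range of
$\Phi$. So, whenever $G\Delta w=h$, the vector $e$ is orthogonal to
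itself, and~(\ref{eq:newton}) holds.

Now suppose $G\Delta w=0$, and apply this conclusion with $g=0$. By
monotonicity and~(\ref{eq:newton}),
\[
\textstyle 0\leq\Delta x\tr\Delta y=-\sum_i(y_i/x_i)(\Delta x_i)^2
\]
Thus $\Delta x=\Delta y=0$, so $\Phi\Delta w=0$, and so $\Delta w=0$.
\end{proof}

(The last display is the standard uniqueness argument for Newton
directions of monotone LCPs.) Besides being short, this proof closes
two gaps in the treatment of $G$ in~\cite{gordon}; see
Appendix~\ref{sec:examples}.

By~(\ref{eq:newton}), a step preserves $y=Mx+q$, and
$\Delta x\tr\Delta y=\Delta x\tr M\Delta x\geq 0$. Therefore
Theorem~\ref{thm:descent} applies at every iteration, by induction.

As for cost, we compute $V$ once, in $O(nk^2)$ flops. After that,
multiplying a vector by $\Phi$, $\Phi\tr$, $M=I+\Phi V$, or a diagonal
matrix takes $O(nk)$ flops. This is therefore the cost of $h$, of the
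direction, and of each of the $k$ columns of $G$. Finding $\Delta w$
takes $O(k^3)$ flops, and everything else takes $O(n)$. Together with
Lemma~\ref{lem:gap}, this establishes the full result:

\begin{theorem}[Gordon]
\label{thm:main}
Let $n\geq 2$, and start the algorithm of Fig.~\ref{fig:alg} at any
strictly feasible point $(x^0,y^0)$ of a monotone projective LCP\@.
Then every step is well defined, costs $O(nk^2)$ flops, ends at a
strictly feasible point, and lowers the potential~(\ref{eq:pot}) by at
least $\frac15$. Consequently, for $0<\epsilon<1$, any iterate reached
after at least $5\sqrt n\ln(1/\epsilon)$ steps satisfies
\[
x\tr y\leq\epsilon\,e^{p(x^0,y^0)/\sqrt n}
\]
\end{theorem}

\appendix

\section{Proof of the gap bound}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Substituting~(\ref{eq:z}) into~(\ref{eq:pot}) gives
\[
\textstyle p(x,y)=\sqrt n\ln x\tr y+n\ln n-\sum_i\ln z_i
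\]
and $-\sum_i\ln z_i\geq\sum_i(1-z_i)=0$. Hence
\begin{align*}
\sqrt n\ln x\tr y&\leq p(x^0,y^0)-n\ln n-T/5\\
&=\sqrt n\ln\bigl((x^0)\tr y^0\bigr)+C-T/5
\end{align*}
Both claims follow, since $n\ln n\geq 0$.
\end{proof}

\section{Two examples}
\label{sec:examples}

Lemma~7.1 of~\cite{gordon} assumes that $\Phi U$ is positive
semidefinite, and its proof asserts that $-G$ is then positive
definite. The examples below, which are not needed for our proof, show
why Lemma~\ref{lem:small} avoids both statements.

First, the assumption is stronger than monotonicity. For
$\Phi=(1,0)\tr$ and $U=(1,1)$ we have
$a\tr Ma=a_1^2+a_1a_2+a_2^2\geq0$, but $a\tr\Phi Ua=-1$ at
$a=(1,-2)\tr$.

Second, the assertion can fail even when the assumption holds. Let
$\Phi$ be the first two columns of the $3\times3$ identity, and let
\[
U=\begin{pmatrix}0&4&0\\-4&0&0\end{pmatrix}
\]
Then $\Phi U$ is skew-symmetric, hence positive semidefinite. At
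$x=(3,1,1)\tr$ and $y=(1,3,1)\tr$, which are strictly feasible for
$q=y-Mx$, we get
\[
-G=\begin{pmatrix}1/4&1\\-3&3/4\end{pmatrix}
\]
This matrix is invertible, as Lemma~\ref{lem:small} requires, but
$\one\tr(-G)\one=-1$.

\end{document}
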